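\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathsf{E}}
\def\Var{\mathrm{Var}}
\def\OPT{\mathrm{OPT}}
\def\vecv{\boldsymbol{v}}
\def\cU{\mathcal{U}}

\begin{document}

\title{Variance Guarantees for Monotone Estimation:\\ The Exact Trade-off Between Ratio and Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Monotone estimation problems (MEPs) model estimation from coordinated samples. A nonnegative unbiased estimator $\hat f$ of $f$ is $c$-competitive if, on all data, its second moment is at most $c$ times the pointwise optimum $\OPT$. Cohen showed that the $\alpha$L$^*$ estimators achieve $c=3.375$. A ratio of this kind cannot approach $1$, and it controls the variance only up to an additive term.

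We find the optimal additive terms. For MEPs whose pointwise optimal estimates are at most $\tau$, we determine, for every $c>0$, the least $b$ such that $\E[\hat f^2]\le c\,\OPT+b\tau f$ can be guaranteed. In particular, one estimator comes within $0.138\,\tau f$ of the minimum variance $\Var^*$ on all data at once. The trade-off is given by a delay differential equation, and a nonlinear form of the equation decides which guarantees are possible for general convex losses.

Without any bound on the estimates, we show that the infimum of the $\beta$ for which $\Var[\hat f]\le O(\Var^*)+\beta f^2$ can be guaranteed is $(\sqrt2-1)/2$. We also find the exact ratio of the $\alpha$L$^*$ estimator for every $\alpha\ge1$. The best parameter is $\alpha=2$, with ratio $2$.
}
\end{abstract}

\section{Introduction}

A sampling scheme maps data $\vecv$ from a domain ${\bf V}$, together with a uniformly random seed $u\in(0,1]$, to an outcome. The seed is observed as well. Let $S^*(u,\vecv)$ be the set of data vectors that would have produced the same outcome. The scheme is \emph{monotone} if this set can only shrink as $u$ decreases. A \emph{monotone estimation problem} (MEP), introduced by Cohen \cite{C14a}, consists of such a scheme and a function $f\ge0$ on ${\bf V}$, whose value $f(\vecv)$ is to be estimated from the outcome. Throughout this paper, \emph{estimator} means an estimator that is nonnegative and unbiased on all data.

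The model describes a single key in coordinated samples of several data sets. Distances, similarity measures and distinct counts are then estimated by adding up estimates over keys. With pairwise independent seeds, the variances add up too.

Usually no estimator has minimum variance on all data. Cohen and Kaplan \cite{CK13} therefore proposed comparing with $\OPT=\OPT(\vecv)$, the least second moment that any estimator has on $\vecv$. The corresponding variance is $\Var^*=\OPT-f^2$, where $f=f(\vecv)$. An estimator is \emph{$c$-competitive} if $\E[\hat f^2]\le c\,\OPT$ on all data, and the least $c$ that can be achieved for all MEPs is the \emph{universal ratio}. The first upper bound was $84$ \cite{CK13}, and the L$^*$ estimator gives $4$ \cite{C14a}. The work closest to ours is \cite{C14b}. Its main theorem places the worst-case ratio of the $\alpha$L$^*$ estimator between
\begin{equation}\label{old:eq}
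\frac{4\alpha^2}{(2\alpha-1)^2}\qquad\text{and}\qquad\frac{4\alpha^3}{(2\alpha-1)^2},
\end{equation}
which bounds the universal ratio by $3.375$. The same paper reports a lower bound of $1.44$ from a computer search.

A better upper bound is implicit in the scheduling literature. If $1-u$ is read as time, monotone estimation becomes online speed scaling \cite{YDS95} with quadratic power and a common deadline. The L$^*$ estimator becomes the algorithm OA, analyzed in \cite{BKP07}. The $\alpha$L$^*$ estimator becomes the algorithm qOA of Bansal, Chan, Katz and Pruhs \cite{BCKP12}, who obtain a ratio of $2.4$ for quadratic power.

Even the best possible ratio leaves much unsaid about the variance. As observed in \cite{CK13}, it gives
\begin{equation}\label{ck:eq}
\Var[\hat f]\le c\,\Var^*+(c-1)f^2,
\end{equation}
so there is both a multiplicative and an additive loss, and one constant governs both. We ask how far each can be reduced.
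\begin{quote}
$\bullet$ What additive term is needed for a prescribed ratio below the universal ratio, and in particular for ratio $1$?

$\bullet$ How small can the coefficient of $f^2$ in \eqref{ck:eq} be, if the coefficient of $\Var^*$ may be any constant?
\end{quote}

Sections~\ref{upper:sec} and~\ref{lower:sec} answer the first question. The additive term needs a scale, and we use an upper bound $\tau$ on the pointwise optimal estimates. For example, when estimating the maximum, minimum or range of values in $[0,\tau]$ from coordinated PPS samples with inclusion probabilities $v_i/\tau$, the sampling threshold $\tau$ is such a bound. For every $c>0$ we determine the least $b=b(c)$ for which
\[
\E[\hat f^2]\le c\,\OPT+b\,\tau f
\]
can always be achieved (Theorem~\ref{main:thm}). At $c=1$ this reads
\[
\Var[\hat f]\le\Var^*+b(1)\,\tau f,\qquad b(1)\approx0.1379,
\]
and the constant is optimal. Thus a sum aggregate of value $T$ is estimated with variance at most $0.138\,\tau T$ more than if each key's estimator had been chosen with knowledge of that key's data. The curve $b(c)$ reaches zero at $c^*=\min_{\theta>0}(e^\theta-1)/\theta^2\approx1.544$, so its endpoint is the universal ratio. That endpoint and the inequality $\OPT\le\tau f$ would give only $b(1)\le0.545$.

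The upper bound comes from a family of \emph{layered} estimators. The lower bound comes from an adversary showing that the guarantee of a layered estimator cannot be uniformly improved. Neither argument is specific to the square. Together they characterize when a convex loss of the estimator can be bounded by another convex function of the optimal estimates (Theorem~\ref{general:thm}). Differential equations have been used in a similar role for a different problem, online allocation with convex costs \cite{HK15,SST26}.

Section~\ref{free:sec} answers the second question, for all MEPs and with no bound $\tau$. The threshold is $(\sqrt2-1)/2\approx0.207$, whereas \eqref{ck:eq} cannot give less than $c^*-1\approx0.544$. We do not determine the best coefficient of $\Var^*$ for a given coefficient of $f^2$.

Section~\ref{alpha:sec} closes the gap in \eqref{old:eq}. The worst-case ratio of $\alpha$L$^*$ equals the lower bound there for $\alpha\le3/2$, and equals $\alpha^2/(2\alpha-2)$ for $\alpha\ge3/2$.

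\section{Preliminaries}\label{prelim:sec}

The \emph{lower bound function} of $\vecv$ is $\underline f^{(\vecv)}(u)=\inf\{f(\boldsymbol z):\boldsymbol z\in S^*(u,\vecv)\}$. An estimator exists if and only if $\underline f^{(\vecv)}(0+)=f(\vecv)$ for all $\vecv$ \cite{CK13,C14a}, and we always assume this.

We use the \emph{time} $t=1-u$, so that information grows with $t$. A \emph{path} is a non-decreasing, left-continuous function $F:[0,1]\to[0,\infty)$ with $F(0)=0$. The path of $\vecv$ is
\[
F(t)=\sup_{0\le r<t}\underline f^{(\vecv)}(1-r)\qquad(0<t\le1),
\]
and $F(1)=f$. The outcome at time $t$ determines $F$ on $[0,t]$. Hence any rule that computes $s(t)\ge0$ from $F|_{[0,t]}$ and satisfies $\int_0^1s=F(1)$ is an estimator. Its second moment is $\int_0^1s^2$.

Let $H$ be the greatest convex minorant of $F$. It is continuous, with $H(0)=0$ and $H(1)=f$, and its derivative $g$ is nonnegative and non-decreasing. By \cite[Theorem 4.1]{CK13} (see also \cite[Theorem 2.1]{C14b}), $g$ gives the estimates that minimize the variance on $\vecv$. That is,
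\[
\OPT=\int_0^1g^2,\qquad\Var^*=\int_0^1(g-f)^2.
\]
For an arbitrary path we write $\OPT(F)=\int_0^1g^2$.

An MEP is \emph{$\tau$-bounded} if $g\le\tau$ for all data, or equivalently if $f-F(t)\le\tau(1-t)$ for all data and all $t$. This holds whenever some estimator is bounded by $\tau$. Every MEP with a finite domain is $\tau$-bounded for some $\tau$.

For $\lambda\ge0$, we truncate a path by setting
\[
M(\lambda)=\inf_{0\le r\le1}\{F(r)+\lambda(1-r)\},\qquad F_\lambda(t)=\min\{F(t),M(\lambda)\}.
\]

\begin{lemma}\label{trunc:lem}
For every path:
\begin{enumerate}
\item[(a)] $F_\lambda(1)=M(\lambda)=\int_0^1\min\{g,\lambda\}$.
\item[(b)] $F_\lambda(1)-F_\lambda(t)\le\lambda(1-t)$.
\item[(c)] $F_\lambda(t)=\min\{F(t),\ \inf_{r\le t}(F(r)+\lambda(1-r))\}$, which depends only on $F|_{[0,t]}$.
\item[(d)] If $\tilde F\le F$ is a path with $\tilde F(1)=F(1)$, then $\OPT(F)\le\OPT(\tilde F)$.
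\end{enumerate}
\end{lemma}
\begin{proof}
The functions $F$ and $H$ have the same affine minorants, so $M(\lambda)=\min_r\{H(r)+\lambda(1-r)\}$. This gives (a), since $g$ is non-decreasing. Part (b) follows from $M(\lambda)\le F(t)+\lambda(1-t)$. For (c), the terms with $r>t$ in the definition of $M$ are at least $F(t)$. Finally, (a) gives $\OPT(F)=2\int_0^\infty(f-M(\lambda))\,d\lambda$, which implies (d).
\end{proof}

We also use the standard fluid queue (see, e.g., \cite{LT01}). A \emph{server of rate $\lambda$} whose cumulative input is a path $A$ has cumulative output
\[
B(t)=\inf_{0\le r\le t}\{A(r)+\lambda(t-r)\}.
\]
The function $B$ is non-decreasing and $\lambda$-Lipschitz, with $B(0)=0$. If $A(1)-A(r)\le\lambda(1-r)$ for all $r$, then $B(1)=A(1)$. For continuous piecewise linear $A$, the server works at rate $\lambda$ while its \emph{backlog} $A-B$ is positive, and at rate $\min\{\lambda,A'\}$ otherwise.

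A \emph{loss} is a convex, non-decreasing, continuously differentiable function $\phi$ on $[0,\infty)$ with $\phi(0)=0$.

\section{Upper bound on the additive term}\label{upper:sec}

For $c>0$, let $k_c$ be the continuous solution of
\begin{equation}\label{delay:eq}
k_c(x)=1\quad(x\le0),\qquad c\,k_c'(x)=-\int_{x-1}^xk_c(z)\,dz\quad(x>0).
\end{equation}
It is obtained by solving $c\,k_c''(x)+k_c(x)=k_c(x-1)$ on successive unit intervals, starting from $k_c'(0+)=-1/c$. Recall that $c^*=\min_{\theta>0}(e^\theta-1)/\theta^2$. For $c<c^*$, Lemma~\ref{zero:lem} below shows that $k_c$ has a first zero $L_c$. Define
\[
b(c)=1-2c+2\int_0^{L_c}k_c(x)\,dx\quad(c<c^*),\qquad b(c)=0\quad(c\ge c^*).
\]

\begin{theorem}\label{main:thm}
Let $c,\tau>0$ and $b\in\mathbb R$. Every $\tau$-bounded MEP has an estimator with
\[
\E[\hat f^2]\le c\,\OPT+b\,\tau f\qquad\text{on all data}
\]
if and only if $b\ge b(c)$. For $c<c^*$ we have $b(c)>0$. For $c\ge c^*$, the guarantee with $b=0$ holds for all MEPs, bounded or not.
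\end{theorem}

The values are easy to compute. On $[0,1]$ we have $k_c(x)=1-\sin(x/\sqrt c)/\sqrt c$. For $c\le0.8$ the first zero lies in this interval, and
\[
b(c)=2\sqrt c\,\arcsin\sqrt c+2\sqrt{1-c}-1-2c .
\]
On $[1,2]$ we have $k_1(x)=1-\sin x-\frac12\big(\sin(x-1)-(x-1)\cos(x-1)\big)$. Its first zero is $L_1\approx1.4167$, and
\[
b(1)=2L_1+2\cos L_1+2\cos(L_1-1)+(L_1-1)\sin(L_1-1)-5\approx0.1379 .
\]

We now construct the estimators. A \emph{profile} is a non-increasing function $k:\mathbb R\to[0,\infty)$, not identically zero, such that
\[
y(x)=\int_x^\infty k(z)\,dz
\]
is finite for all $x$. For $0<\lambda<\sup k$, put $\xi(\lambda)=\sup\{x:k(x)>\lambda\}$.

The \emph{layered estimator} with profile $k$ has one layer for each real $x$. Layer $x$ is a server of rate $k(x)$ with input
\[
A_x=F_{k(x)}-F_{k(x+1)} .
\]
This is a path, because $M(k(x))\ge M(k(x+1))$. Let $B_x$ be the output, and let
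\[
s_x(t)=\limsup_{n\to\infty}n\big(B_x(t)-B_x(t-1/n)\big)\in[0,k(x)]
\]
be its rate. Since $B_x(t)$ is a continuous function of $(k(x),k(x+1),t)$, the rate is jointly measurable in $x$ and $t$. The estimate is the total rate
\[
s(t)=\int_{\mathbb R}s_x(t)\,dx .
\]
By Lemma~\ref{trunc:lem}(c), it depends only on $F|_{[0,t]}$.

\begin{theorem}\label{layer:thm}
Let $k$ be a profile and $F$ a path with $g\le\sup k$, where $\sup k=\infty$ is allowed. Then $\int_0^1s=F(1)$, and for every loss $\phi$,
\begin{equation}\label{psi:eq}
\int_0^1\phi(s)\le\int_0^1\Psi_k(g),\qquad\text{where}\quad
\Psi_k(\sigma)=\int_0^\sigma\int_{\xi(\lambda)-1}^{\xi(\lambda)}\phi'(y(x))\,dx\,d\lambda .
\end{equation}
Equality holds if, at almost every time, the layers to the right of some point work at full rate and the others are idle.
\end{theorem}
\begin{proof}
The increments of $A_x$ are at most those of $F_{k(x)}$. By Lemma~\ref{trunc:lem}(b), each layer therefore outputs all of its input by time $1$. With Lemma~\ref{trunc:lem}(a) this gives
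\[
\int_0^1s_x(t)\,dt=M(k(x))-M(k(x+1))=\int_0^1\int_0^{g(t)}{\bf 1}[k(x+1)\le\lambda<k(x)]\,d\lambda\,dt .
\]
For fixed $\lambda\in(0,\sup k)$, the condition in the indicator defines an interval of values of $x$ with endpoints $\xi(\lambda)-1$ and $\xi(\lambda)$. So for every measurable $w\ge0$,
\begin{equation}\label{fubini:eq}
\int_0^1\int_{\mathbb R}w(x)s_x(t)\,dx\,dt=\int_0^1\int_0^{g(t)}\int_{\xi(\lambda)-1}^{\xi(\lambda)}w(x)\,dx\,d\lambda\,dt .
\end{equation}
Taking $w=1$ yields $\int s=\int g=F(1)$. In particular, $s$ is finite almost everywhere.

Now fix $t$ and let $\tilde y(x)=\int_x^\infty s_z(t)\,dz\le y(x)$. By the chain rule and the monotonicity of $\phi'$,
\[
\phi(s(t))=\int_{\mathbb R}\phi'(\tilde y(x))s_x(t)\,dx\le\int_{\mathbb R}\phi'(y(x))s_x(t)\,dx .
\]
Integrate over $t$ and apply \eqref{fubini:eq} with $w=\phi'\circ y$. Under the stated condition for equality, $\tilde y(x)=y(x)$ wherever $s_x(t)>0$.
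\end{proof}

The next lemma uses a standard argument from the oscillation theory of delay equations \cite{GL91}.

\begin{lemma}\label{zero:lem}
If $c<c^*$, then $k_c$ has a zero.
\end{lemma}
\begin{proof}
Suppose that $k=k_c$ is positive everywhere. Then it is non-increasing, and for $x>0$ the function $\theta(x)=-k'(x)/k(x)$ satisfies
\[
c\,\theta(x)=\int_0^1\frac{k(x-z)}{k(x)}\,dz\ge1 .
\]
If $\theta\ge\theta_0>0$ on $(x_0,\infty)$, then on $(x_0+1,\infty)$ this identity gives
\[
\theta\ge\frac{e^{\theta_0}-1}{c\,\theta_0}\ge\frac{c^*}{c}\,\theta_0 .
\]
Iterating, $\theta(x)\to\infty$, and hence $k(x-\frac12)/k(x)\to\infty$. But integrating \eqref{delay:eq} over $[x,x+\frac14]$ gives
\[
c\,k(x)\ge\int_x^{x+1/4}\int_{w-1}^wk(z)\,dz\,dw\ge\frac14\int_{x-3/4}^{x-1/2}k(z)\,dz\ge\frac{k(x-\frac12)}{16},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main:thm}]
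Take $\phi(\sigma)=\sigma^2$. The profile $k(x)=e^{-\theta x}$ has $\sup k=\infty$ and $y=k/\theta$, so $\Psi_k(\sigma)=\sigma^2(e^\theta-1)/\theta^2$. This settles $c\ge c^*$ for all MEPs.

Let $c<c^*$, and scale $f$ so that $\tau=1$. Let $k=k_c$ on $(-\infty,L_c]$ and $k=0$ beyond $L_c$. On $[0,L_c]$ this profile decreases strictly from $1$ to $0$, and $\xi$ is its inverse. By \eqref{delay:eq}, the function
\[
2\int_{x-1}^xy(z)\,dz-2c\,k(x)
\]
has derivative zero on $(0,L_c)$. Its value at $0$ is $2y(0)+1-2c=b(c)$, and its value at $L_c$ is positive. Therefore $b(c)>0$ and $\Psi_k'(\lambda)=2c\lambda+b(c)$, that is,
\begin{equation}\label{quad:eq}
\Psi_k(\sigma)=c\,\sigma^2+b(c)\,\sigma\qquad(0\le\sigma\le1).
\end{equation}
Theorem~\ref{layer:thm} now gives $\int s^2\le c\,\OPT+b(c)f$.
\end{proof}

\section{Lower bound on the additive term}\label{lower:sec}

One MEP, which we call $\cU_\tau$, is the worst case for all ratios and all losses. Its data are the $\tau$-Lipschitz paths $F$. The outcome at time $t$ is $F|_{[0,t]}$, and the quantity to be estimated is $f=F(1)$. Any initial piece of a path can be continued by a constant, so the path associated with the data $F$ is $F$ itself. In particular, $\cU_\tau$ is $\tau$-bounded.

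\begin{theorem}\label{lower:thm}
Let $0<L<\infty$, and let $k$ be a profile that equals $\tau$ on $(-\infty,0]$, is positive on $(-\infty,L)$, and vanishes on $[L,\infty)$. For every loss $\phi$, every estimator $\hat s$ for $\cU_\tau$, and every $\epsilon>0$, there is a path in $\cU_\tau$ with $f>0$ and
\[
\int_0^1\phi(\hat s)\ge\int_0^1\Psi_k(g)-\epsilon f .
\]
\end{theorem}

The adversary will use only paths on which \eqref{psi:eq} is an equality. It makes the layered estimate fall when $\hat s$ has accumulated more than the layered estimator, and rise otherwise. By convexity, $\hat s$ then gains essentially nothing by deviating.

We first reduce to step profiles. For an integer $n\ge1$ put $\ell_i=k(L-i/n)$, and let $\bar k$ equal $\ell_i$ on
\[
I_i=[L-i/n,\ L-(i-1)/n).
\]
Then $k(x)\le\bar k(x)\le k(x-1/n)$, so the functions associated with $\bar k$ satisfy $\bar y\ge y$ and $\bar\xi\le\xi+1/n$. The function $\phi'\circ y$ is nonnegative and non-increasing, and $\xi\ge0$ on $(0,\tau)$. It follows that
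\[
\Psi_{\bar k}(\sigma)\ge\Psi_k(\sigma)-\sigma\,\phi'(y(-1))/n\qquad(0\le\sigma\le\tau).
\]
Since $n$ can be taken large, it suffices to prove the theorem for $\bar k$.

From now on $s$ is the layered estimator of $\bar k$. We have $\ell_i=0$ for $i\le0$, $0<\ell_1\le\ell_2\le\cdots$, and $\ell_i=\tau$ for large $i$. For $i\ge1$, the layers in $I_i$ behave identically, and we call them \emph{group $i$}. They have rate $\ell_i$ and input $F_{\ell_i}-F_{\ell_{i-n}}$. For a path in $\cU_\tau$ define
\[
m_i(t)=\min_{r\le t}\{F(r)+\ell_i(1-r)\},\qquad Q_i(t)=\max_{r\le t}\{F(t)-F(r)-\ell_i(t-r)\}.
\]
Thus $Q_i$ is the backlog of a server of rate $\ell_i$ that is given all of $F$. It is non-increasing in $i$. Call group $i$ \emph{closed} at time $t<1$ if $F(t)\ge m_i(t)$, or equivalently if $Q_i(t)\ge\ell_i(1-t)$.

Since $m_i(t)$ is non-increasing in $t$ and non-decreasing in $i$, a closed group stays closed, and the closed groups are $1,\dots,j(t)$ for a non-decreasing function $j$ with $j(0)=0$. A group of rate $\tau$ has $Q_i\equiv0$ and never closes, so $j$ is bounded in terms of $\bar k$. By Lemma~\ref{trunc:lem}(c), $F_{\ell_i}$ equals $F$ until group $i$ closes and is constant afterwards. Hence the increments of $F$ at time $t$ are fed exactly to the groups $j(t)+1,\dots,j(t)+n$.

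An \emph{on--off path} is obtained by dividing $[0,1]$ into finitely many alternating periods, with
\[
F'(t)=\ell_{j(t)+n}\ \text{ in \emph{on} periods},\qquad F'(t)=0\ \text{ in \emph{off} periods}.
\]
The value $j(t)$ is determined by the past and changes finitely often. So this rule defines a piecewise linear path in $\cU_\tau$.

\begin{lemma}\label{onoff:lem}
On an on--off path there is a step function $J$, with finitely many steps, such that at almost every time the groups $1,\dots,J(t)$ work at full rate and all others are idle. We have $J\le j+n$, with equality in on periods. The function $J$ does not increase at the start of an off period or inside one.
\end{lemma}
\begin{proof}
Groups with $i>j+n$ have had no input and are idle. As long as $i>j+n$, the slope of $F$ is at most $\ell_i$, so $Q_i=0$. From then until it closes, group $i$ receives all increments of $F$, so its backlog equals $Q_i$. If it closes at time $t$, its backlog is $\ell_i(1-t)$, and it works at full rate until time $1$.

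In an on period, the groups $j+1,\dots,j+n$ receive input at rate $\ell_{j+n}$. This is at least their own rate, so they too work at full rate. In an off period, such a group works at full rate if $Q_i>0$ and is idle otherwise. Since $Q_i$ is non-increasing in $i$, the working groups again form an initial segment. Finally, an idle group cannot start working without input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower:thm}]
By Lemma~\ref{onoff:lem} and the equality case of Theorem~\ref{layer:thm}, every on--off path satisfies
\begin{equation}\label{equal:eq}
\int_0^1\phi(s)=\int_0^1\Psi_{\bar k}(g).
\end{equation}
On such paths $s=\frac1n\sum_{i=1}^J\ell_i$, which is bounded by a constant $s_{\max}$ that depends only on $\bar k$.

For any path in $\cU_\tau$ let $D(t)=\int_0^t(\hat s-s)$. This function is absolutely continuous, $D(t)$ depends only on $F|_{[0,t]}$, and $D(0)=D(1)=0$. Fix $t_0\in(0,1)$ with $\tau t_0<\ell_1(1-t_0)$. No group closes in $[0,t_0]$, because $Q_i(t)\le\tau t$.

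Given $\delta>0$, build a path as follows, starting with an on period.
\begin{itemize}
\item An on period ends at its first time $t\ge t_0$ with $D(t)\ge\delta$, or at time $1$ if there is none.
\item An off period ends at its first time with $D(t)=0$.
\end{itemize}
The end of a period is found by evaluating $D$ on the path that stays in the current mode until time $1$. Later changes to the path do not affect earlier values of $D$. There are finitely many periods. Otherwise the switching times would converge, and the path built up to their limit, continued by a constant, would belong to $\cU_\tau$. On that path $D$ would alternate between $0$ and values at least $\delta$ along a convergent sequence, contradicting continuity. So we obtain an on--off path, and it has $f\ge\ell_1t_0$.

Let $p=\phi'(s)$, a step function, and let $\Delta p(t)$ denote its jump at $t$. Convexity and integration by parts give
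\[
\int_0^1\big(\phi(\hat s)-\phi(s)\big)\ge\int_0^1p\,D'=-\sum_{0<t<1}D(t)\,\Delta p(t).
\]
At the start of an off period or inside one, $\Delta p\le0$ and $D\ge0$. At the start of an on period, $D=0$. A jump inside an on period comes from an increase of $j$, so it occurs after $t_0$ and has $\Delta p\ge0$ and $D\le\delta$. Since $j$ never decreases, the jumps of this last kind sum to at most $\phi'(s_{\max})$.

The right-hand side is therefore at least $-\delta\phi'(s_{\max})$. Choose $\delta$ with $\delta\phi'(s_{\max})\le\epsilon\ell_1t_0$ and apply \eqref{equal:eq}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main:thm}]
Scale so that $\tau=1$. If $c<c^*$ and $b<b(c)$, apply Theorem~\ref{lower:thm} to the profile in \eqref{quad:eq}, with $\epsilon<b(c)-b$. Every estimator for $\cU_1$ then has second moment greater than $c\,\OPT+bf$ on some data. If $c\ge c^*$ and $b<0$, the path $F(t)=\epsilon t$ has $c\,\OPT+bf=c\epsilon^2+b\epsilon<0$ for small $\epsilon$.
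\end{proof}

\subsection{General convex losses}

Let $\phi$ be a loss with unbounded derivative. Let $\Phi$ be a strictly convex, continuously differentiable function on $[0,\tau]$ with $\Phi(0)=0$. Let $\Lambda(w)$ be the maximizer of $w\sigma-\Phi(\sigma)$ over $\sigma\in[0,\tau]$. The function $\Lambda$ is continuous and non-decreasing. Choose any $Y_0>0$ with $\phi'(Y_0)\ge\Phi'(\tau)$, and consider
\begin{equation}\label{nonlinear:eq}
Y(x)=Y_0-\tau x\quad(x\le0),\qquad Y'(x)=-\Lambda\Big(\int_{x-1}^x\phi'\big(\max\{Y(z),0\}\big)\,dz\Big).
\end{equation}
By the choice of $Y_0$, the differential equation holds for $x\le0$. Its right-hand side is a bounded continuous functional of $Y|_{[x-1,x]}$. So a solution exists on all of $\mathbb R$, by the Peano existence theorem for delay equations \cite[Chapter 2]{HV93}. Let $Y$ be any solution.

\begin{theorem}\label{general:thm}
Every $\tau$-bounded MEP has an estimator with $\E[\phi(\hat f)]\le\int_0^1\Phi(g)$ on all data if and only if $Y\ge0$ everywhere. In that case a single layered estimator achieves the guarantee for all these MEPs.
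\end{theorem}
\begin{proof}
Since $\Lambda\ge0$, the function $Y$ is non-increasing. By \eqref{nonlinear:eq}, $-Y'$ is then continuous and non-increasing. At any point $x$ where $Y(x)\ge0$ and $-Y'(x)=\lambda\in(0,\tau)$, we have
\begin{equation}\label{marginal:eq}
\int_{x-1}^x\phi'(Y(z))\,dz=\Phi'(\lambda).
\end{equation}

Suppose that $Y\ge0$. Then $k=-Y'$ is a profile with $\sup k=\tau$ and $y=Y-Y(\infty)\le Y$. Applying \eqref{marginal:eq} at $x=\xi(\lambda)$ gives $\Psi_k\le\Phi$, and Theorem~\ref{layer:thm} gives the guarantee.

Suppose instead that $Y$ takes a negative value. Let $L$ be its first zero. Then $\sigma_0=-Y'(L)$ is positive, as otherwise $Y$ would vanish on $[L,\infty)$. Let $k=-Y'$ on $(-\infty,L)$ and $k=0$ elsewhere, so that $y=Y$ on $(-\infty,L]$. For $\sigma_0<\lambda<\tau$, equation \eqref{marginal:eq} gives $\Psi_k'(\lambda)=\Phi'(\lambda)$. For $0<\lambda<\sigma_0$ we have $\xi(\lambda)=L$, so $\Psi_k'(\lambda)$ is a constant $w$ with $\Lambda(w)=\sigma_0$. Hence $w\ge\Phi'(\sigma_0)>\Phi'(\lambda)$.

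Thus $\Psi_k-\Phi$ is concave, zero at $0$, and positive at $\tau$. It follows that $\Psi_k(\sigma)\ge\Phi(\sigma)+2\epsilon\sigma$ on $[0,\tau]$ for some $\epsilon>0$. By Theorem~\ref{lower:thm}, every estimator for $\cU_\tau$ violates the guarantee.
\end{proof}

\section{Tight bound on a scale-free additive term}\label{free:sec}

We now drop the bound $\tau$ and measure the additive term in units of $f^2$.

\begin{theorem}\label{free:thm}
Let $\beta^*=(\sqrt2-1)/2$. For each $\beta>\beta^*$ there is a constant $a$ such that every MEP has an estimator with
\[
\Var[\hat f]\le a\,\Var^*+\beta f^2\qquad\text{on all data}.
\]
Conversely, there is an MEP with $\Var^*=0$ and $f>0$ on all data, for which every estimator has $\sup_{\vecv}\Var[\hat f]/f^2\ge\beta^*$.
\end{theorem}

Both parts rest on one identity. Put $\gamma=1/\sqrt2$, so that $\gamma+\frac12=1+\beta^*$. Let $\mathcal P$ be the set of non-decreasing functions $P:(0,1]\to[0,\infty)$ for which $P(t)/t$ is non-increasing. Such functions are locally Lipschitz, with $0\le P'\le P/t$ almost everywhere.

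\begin{lemma}\label{star:lem}
For $P\in\mathcal P$, the function $s=(t^\gamma P)'$ is nonnegative, has integral $P(1)$, and satisfies
\[
\int_0^1s^2=(1+\beta^*)P(1)^2-\int_0^1t^{2\gamma}P'\,(P/t-P')\,dt\ \le\ (1+\beta^*)P(1)^2 .
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. Since $(\gamma+\frac12)(2\gamma-1)=\gamma^2$, expanding both sides shows that
\[
s^2+t^{2\gamma}P'\,(P/t-P')=(\gamma+\tfrac12)\,(t^{2\gamma-1}P^2)' .
\]
Integrate, using $2\gamma>1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{free:thm}]
We split $f$ into a part handled by Lemma~\ref{star:lem} and a remainder that is small when $\Var^*$ is small. Fix $\eta\in(0,\frac14]$. For $t>\eta$ let
\[
U(t)=\inf_{\eta<r\le t}\frac{F(r)}{r-\eta}.
\]
This function is non-increasing. The function $(t-\eta)U(t)$ is at most $F(t)$, and it is non-decreasing, because for $t'>t$,
\[
U(t')\ge\min\Big\{U(t),\frac{F(t)}{t'-\eta}\Big\}\ge\frac{(t-\eta)U(t)}{t'-\eta}.
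\]
In particular, $U$ is continuous. Apply Lemma~\ref{star:lem} to $(t-\eta)U(t)$, after rescaling $(\eta,1]$ to $(0,1]$ and taking derivatives from the left. We get a rule $s_1\ge0$, zero before time $\eta$ and depending only on the past, with
\[
\int_0^1s_1=f_1:=(1-\eta)U(1)\le f,\qquad\int_0^1s_1^2\le\frac{1+\beta^*}{1-\eta}\,f^2 .
\]

Let $G(t)=\max\{0,F(t)-(1-\eta)U(t)\}$ for $t>\eta$, and $G(t)=0$ otherwise. This is a path, $G(t)$ is determined by $F|_{[0,t]}$, and $G(1)=f_2:=f-f_1$. Apply the layered estimator with the best exponential profile to $G$. This gives $s_2\ge0$ with $\int s_2=f_2$ and $\int s_2^2\le2\,\OPT(G)$. Our estimator is $s_1+s_2$.

It remains to bound $\OPT(G)$, and we may assume that $f>0$. For $t\ge\frac34$,
\[
(1-\eta)\big(U(t)-U(1)\big)\le f_1\,\frac{1-t}{t-\eta}\le2f(1-t).
\]
For $t\le\frac34$ we have $f_2\le4f(1-t)$. Since $f-F(t)\le\int_t^1g$, in both cases
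\[
f_2-G(t)\le\int_t^1(g+4f).
\]
Choose $t_1$ with $\int_{t_1}^1(g+4f)=f_2$, so that $1-t_1\le f_2/(4f)$. The convex path with derivative $(g+4f){\bf 1}_{[t_1,1]}$ lies below $G$ and ends at $f_2$. By Lemma~\ref{trunc:lem}(d),
\[
\OPT(G)\le\int_{t_1}^1\big((g-f)+5f\big)^2\le2\Var^*+13ff_2 .
\]
If $\Var^*\le\eta^2f^2$, then Cauchy--Schwarz gives $F(r)\ge H(r)\ge fr-\sqrt{\Var^*}\ge f(r-\eta)$ for all $r$. So $U(1)\ge f$ and $f_2\le\eta f$. Otherwise $ff_2\le f^2\le\Var^*/\eta^2$. In either case,
\[
\OPT(G)\le13\eta f^2+15\eta^{-2}\Var^* .
\]
Using $(s_1+s_2)^2\le(1+\sqrt\eta)s_1^2+2\eta^{-1/2}s_2^2$, we conclude that
\[
\int_0^1(s_1+s_2)^2\le\Big(\frac{1+\beta^*}{1-\sqrt\eta}+52\sqrt\eta\Big)f^2+60\,\eta^{-5/2}\,\Var^* .
\]
Subtract $f^2$ and take $\eta$ small.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{free:thm}]
The data are the functions $P\in\mathcal P$ with $P(0+)=1$. The outcome at time $t$ is $P|_{(0,t]}$, and $f=P(1)\ge1$. The associated path equals $P$ on $(0,1]$. Since $P(t)\ge tf$, we have $g\equiv f$ and $\Var^*=0$.

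Let $\hat s$ be an estimator. We may assume that its second moment is finite on all data. Put $s=(t^\gamma P)'$ and $D(t)=\int_0^t(\hat s-s)$, and fix $\delta>0$. Starting from $P=1$, keep $P$ constant until $D=-\delta$ (an off period). Then keep $P/t$ constant until $D=0$ (an on period), and repeat until time $1$. As in Theorem~\ref{lower:thm}, the continuity of $D$ implies that there are finitely many periods. In each period $P'(P/t-P')=0$, so $\int s^2=(1+\beta^*)f^2$ by Lemma~\ref{star:lem}.

Near $0$ we have $s=\gamma t^{\gamma-1}$ and, by Cauchy--Schwarz, $D=O(\sqrt t)$. So $sD\to0$ as $t\to0$. Since $D(1)=0$,
\[
\int_0^1(\hat s^2-s^2)\ge2\int_0^1s\,D'=-2\int_{(0,1)}D\,ds .
\]
In an on period $s=(1+\gamma)t^{\gamma-1}P$. It jumps up at the start of the period and increases inside it, while $D\le0$. The jump at the end of the period occurs where $D=0$. In an off period $s=\gamma t^{\gamma-1}P$, so $0\le-s'\le ft^{\gamma-2}$. There we have $D\ge-\delta$, and also $D\ge-t^\gamma P$ because $\hat s\ge0$. Therefore
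\[
\int_0^1\hat s^2\ge\Big(1+\beta^*-2\int_0^1\min\{\delta,t^\gamma\}\,t^{\gamma-2}\,dt\Big)f^2 .
\]
As $\delta\to0$, the last integral tends to $0$ by dominated convergence, since $2\gamma-2>-1$.
\end{proof}

\section{Tight bound on the ratio of the $\alpha$L$^*$ estimators}\label{alpha:sec}

In our notation, the $\alpha$L$^*$ estimator of \cite{C14b} solves $s(t)=\alpha R(t)/(1-t)$, where $R(t)=F(t)-\int_0^ts$. Explicitly,
\begin{equation}\label{alpha:eq}
s(t)=\alpha(1-t)^{\alpha-1}\int_{[0,t)}(1-r)^{-\alpha}\,dF(r).
\end{equation}
The analysis in \cite{C14b} is carried out under the normalization $\underline f^{(\vecv)}(1)=0$. We use \eqref{alpha:eq} for all paths. The instances in our lower bound satisfy the normalization.

\begin{theorem}\label{alpha:thm}
The supremum of $\E[\hat f^2]/\OPT$ for the $\alpha$L$^*$ estimator, over all MEPs and data, is
\[
c_\alpha=\frac{4\alpha^2}{(2\alpha-1)^2}\quad(1\le\alpha\le\tfrac32),\qquad c_\alpha=\frac{\alpha^2}{2\alpha-2}\quad(\alpha\ge\tfrac32).
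\]
The smallest value is $c_2=2$.
\end{theorem}

Fix a path $F$ with convex minorant $H$. A \emph{block path} is a path that equals $H(t_i)$ on $(t_{i-1},t_i]$, for some partition $0=t_0<\dots<t_N=1$. We first treat these paths and then show that they are the worst case.

\begin{lemma}\label{block:lem}
On every block path, $\int_0^1s^2\le c_\alpha\int_0^1g^2$, where $g=H'$.
\end{lemma}
\begin{proof}
Put $\nu=2\alpha-1$, $K=\alpha^2/\nu$ and $\theta=\max\{1,\nu-1\}$. We claim that
\begin{equation}\label{key:eq}
(1+\theta\rho^\nu)\Big(\frac1{1+\theta}+\frac K{c_\alpha}(1-\rho)\Big)\le1\qquad(0\le\rho\le1).
\end{equation}
For $\nu\le2$ we have $K/c_\alpha=\nu/4$, and the claim is that $(1-\rho^\nu)/(1+\rho^\nu)\ge\frac\nu2(1-\rho)$. With $\rho=e^{-z}$, the concavity of $\tanh$ on $[0,\infty)$ gives
\[
\frac{1-\rho^\nu}{1+\rho^\nu}=\tanh\frac{\nu z}2\ge\frac\nu2\tanh z=\frac\nu2\cdot\frac{1-\rho^2}{1+\rho^2}\ge\frac\nu2(1-\rho).
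\]
For $\nu\ge2$ we have $K/c_\alpha=(\nu-1)/\nu$. The claim then reduces to $\nu\rho^{\nu-1}\le1+(\nu-1)\rho^\nu$, which is the weighted AM--GM inequality.

We use the potential $(1+\theta)KR(t)^2/(1-t)$, which is zero at $t=0$ and is defined to be zero at $t=1$. Consider one block. Write $x=1-t_{i-1}$, $\rho x=1-t_i$, $R=R(t_{i-1})$ and $m=H(t_i)-H(t_{i-1})$. Inside the block, $R(t)=(R+m)((1-t)/x)^\alpha$. The block thus contributes $K(1-\rho^\nu)(R+m)^2/x$ to $\int s^2$, and it ends with potential $(1+\theta)K\rho^\nu(R+m)^2/x$. By Cauchy--Schwarz and \eqref{key:eq}, the sum of these two quantities satisfies
\[
\frac{K(1+\theta\rho^\nu)(R+m)^2}{x}\le\frac{(1+\theta)KR^2}{x}+\frac{c_\alpha m^2}{(1-\rho)x}
\le\frac{(1+\theta)KR^2}{x}+c_\alpha\int_{t_{i-1}}^{t_i}g^2 .
\]
Summing over the blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alpha:thm}]
Let $t_i=i/N$, and consider the paths that take a value $a_i$ on each $(t_{i-1},t_i]$, subject to
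\[
a_1\le\dots\le a_N=f,\qquad a_i\ge H(t_i).
\]
These constraints define a polytope. By \eqref{alpha:eq}, $\int s^2$ is a convex function on it, and so is maximized at a vertex. At a vertex, every maximal run of equal values contains an index with $a_i=H(t_i)$, since otherwise the run could be moved both up and down. As $H$ is non-decreasing, the last index of the run has this property too. So each vertex is a block path, and the bound of Lemma~\ref{block:lem} holds on the whole polytope.

In particular, it holds for $a_i=F(t_i)$. This path is obtained from $F$ by moving each increment earlier by at most $1/N$. Its estimate at time $t<1$ is therefore at least
\[
\alpha(1-t)^{\alpha-1}\int_{[0,t)}(1-r+1/N)^{-\alpha}\,dF(r),
\]
which increases to the estimate \eqref{alpha:eq} for $F$ as $N\to\infty$. Monotone convergence gives $\int s^2\le c_\alpha\OPT$.

For $\alpha\le\frac32$, the matching lower bound is the one in \eqref{old:eq}. It is proved in \cite{C14b} using the paths $F(t)=1-(1-t)^p$ with $p\downarrow\frac12$.

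For $\alpha>\frac32$, let $F$ have derivative $(1-t)^{1-\alpha}$ up to time $1-\epsilon$, then a jump of size $\epsilon^{2-\alpha}$, and then stay constant. This is the path of the data $v=0$ in the MEP with domain $[0,1]$ and $f(v)=F(1-v)$, in which $v$ is revealed exactly when $v\ge u$. In terms of $u=1-t$, we have $g=\max\{u,\epsilon\}^{1-\alpha}$ and
\[
s=\frac{\alpha}{2\alpha-2}\cdot
\begin{cases}
u^{1-\alpha}-u^{\alpha-1},&u>\epsilon,\\
\big((2\alpha-1)\epsilon^{2-2\alpha}-1\big)u^{\alpha-1},&u<\epsilon.
\end{cases}
\]
As $\epsilon\to0$,
\[
\int_0^1g^2\sim\frac{2\alpha-2}{2\alpha-3}\,\epsilon^{3-2\alpha},\qquad\int_0^1s^2\sim\frac{\alpha^2}{2\alpha-3}\,\epsilon^{3-2\alpha},
\]
and the ratio tends to $\alpha^2/(2\alpha-2)$.
\end{proof}

\end{document}
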